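\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Sharp moment conditions for unbiased estimation of\\ asymptotic variances using coupled Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
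\maketitle

\begin{abstract}
This article determines how many finite moments can be guaranteed for an unbiased estimator of the asymptotic variance of a Markov chain. When the meeting time of two stationary chains has $\kappa$ moments and the test function has $m$, the estimator of Douc, Jacob, Lee and Vats has $p$ moments if $2p/m+2p/\kappa<1$. We show that, after three simple changes to its inputs, it is unbiased with finite expected cost and $p$ moments if $2p/m+(2p-1)/\kappa\leq1$. No estimator that relies only on simulation can do better, even for reversible chains. Moreover, the moment condition on the meeting time can be replaced by a mixing condition on the chain, and then any coupling that meets with positive probability can be used. Under a spectral gap the sharp condition is $m\geq2p$, as for independent sampling. Matching results are given for stationary expectations.
\end{abstract}

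\tableofcontents

\section{Introduction}

\subsection{Asymptotic variance and the Poisson equation}

Markov chain Monte Carlo (MCMC) approximates an integral $\pi(h)$ by averaging a test function $h$ along a chain $(X_t)_{t\geq0}$ whose kernel $P$ leaves $\pi$ invariant. We work on a countably generated space $(\X,\mathcal{X})$ with measurable diagonal, for instance a Polish space. The accuracy of the average is described by the asymptotic variance
\begin{equation}\label{eq:avar}
v(P,h)={\rm var}_\pi(h(X_0))+2\sum_{t=1}^\infty{\rm cov}_\pi(h(X_0),h(X_t)).
\end{equation}
Whenever the series converges, this is the limit of $t^{-1}{\rm var}_\pi(\sum_{s<t}h(X_s))$.

Write $h_0=h-\pi(h)$, and for $y\in\X$ let
\begin{equation}\label{eq:gy}
g_y(x)=\sum_{t=0}^\infty\{P^th(x)-P^th(y)\},
\end{equation}
with the value zero where the series is undefined. Under the conditions given below, $g_y$ solves the Poisson equation $(I-P)g=h_0$, and
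\begin{equation}\label{eq:avar-poisson}
v(P,h)=2\pi(h_0\cdot g_y)-\pi(h_0^2).
\end{equation}
\citet{djlv} call such solutions \emph{fishy} functions. They estimate both $g_y$ and $\pi$ without bias using coupled chains, and insert the estimates in \eqref{eq:avar-poisson}. The result is their unbiased Poisson asymptotic variance estimator (UPAVE).

\subsection{Couplings of Markov chains}

Suppose that we can simulate a kernel $\bar P$ on $\X\times\X$ such that $\bar P(x,x';\cdot)$ has marginals $P(x,\cdot)$ and $P(x',\cdot)$, and for which the diagonal $\mathcal{D}$ is absorbing. The meeting time of a pair of chains is $\tau=\inf\{t\geq0:X_t=Y_t\}$. Subscripts indicate initial distributions, and $\bar\PP$ and $\bar\E$ refer to a pair driven by $\bar P$.

The analysis of \citet{djlv} assumes that, for some $\kappa>1$,
\begin{equation}\label{eq:djlv}
P\text{ is }\pi\text{-irreducible}\qquad\text{and}\qquad\bar\E_{\pi\otimes\pi}[\tau^\kappa]<\infty.
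\end{equation}
If also $h\in L^m(\pi)$ and the initial distribution has a bounded density with respect to $\pi$, their Theorem~23 shows that, for $\pi$-almost all $y$, UPAVE is unbiased with $p\geq1$ finite moments when
\begin{equation}\label{eq:old}
\frac{2p}{m}+\frac{2p}{\kappa}<1.
\end{equation}
To our knowledge this is the weakest condition available for unbiased estimation of $v(P,h)$ from a general coupling. It leaves a gap. For bounded $h$, the asymptotic variance is finite as soon as $\kappa\geq1$, while \eqref{eq:old} needs $\kappa>2$ even for $p=1$.

\subsection{Contributions}

Our main result replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
\frac{2p}{m}+\frac{2p-1}{\kappa}\leq1,
\end{equation}
and shows that this range cannot be enlarged. We keep the formula that defines UPAVE and change three of its inputs. The coupling is mixed with independent moves, the chains that approximate $\pi$ start from the fixed point $y$, and atoms are selected with probability proportional to $1+|h|$. None of this requires knowledge of $\kappa$, $m$ or $p$.

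In Section~\ref{sec:fishy} we show that the meeting time of the mixed coupling inherits the moments of the regeneration times of $P$, however slow $\bar P$ is. Regenerations appear only in the analysis. In Section~\ref{sec:gr} we deduce moment conditions for unbiased estimators of $\pi(h)$. Section~\ref{sec:avar} contains the main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) and the matching lower bound (Theorem~\ref{thm:lower}). Section~\ref{sec:discussion} discusses limitations.

\section{Coupled chains and fishy functions}\label{sec:fishy}

\subsection{Mixed coupling and regeneration}

Let $d_n(x)=\|P^n(x,\cdot)-\pi\|_{\TV}=\sup_B|P^n(x,B)-\pi(B)|$ and $\beta_n=\pi(d_n)$. Both are non-increasing in $n$. Our only condition on the coupling is qualitative.

\begin{assumption}\label{as:basic}
The kernel $P$ is $\pi$-irreducible, $\beta_n\to0$, and $\bar\PP_{\pi\otimes\pi}(\tau<\infty)>0$.
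\end{assumption}

\begin{defn}\label{def:Q}
Fix $\lambda\in(0,1)$. The mixed coupling $Q$ equals $\bar P$ on $\mathcal{D}$, and
\[
Q(x,x';\cdot)=\lambda\,\bar P(x,x';\cdot)+(1-\lambda)\,P(x,\cdot)\otimes P(x',\cdot),\qquad x\neq x'.
\]
\end{defn}

The kernel $Q$ is again a coupling of $P$ with itself for which $\mathcal{D}$ is absorbing. From now on $\PP_{x,x'}$ and $\E_{x,x'}$ refer to a pair driven by $Q$.

Our quantitative condition concerns a single chain. By irreducibility there are a set $A$ with $\pi(A)>0$, an integer $r\geq1$, a number $\varepsilon\in(0,1]$ and a probability measure $\nu$ such that
\begin{equation}\label{eq:minor}
P^r(x,\cdot)\geq s(x)\nu(\cdot),\qquad s=\varepsilon\ind_A;
\end{equation}
see \citet[Theorem~5.2.2]{mt}. Choose a measurable $e:\X\times\X\to[0,1]$ with $P^r(x,{\rm d}x')e(x,x')=s(x)\nu({\rm d}x')$. Given independent uniform variables $U_1,U_2,\ldots$, the first regeneration time \citep{nummelin,mykland} and the corresponding cycle sum are
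\[
\rho=\inf\{jr:j\geq1,\ U_j<e(X_{(j-1)r},X_{jr})\},\qquad S=\sum_{t=0}^{\rho-1}f(X_t),\qquad\text{where } f=1+|h|.
\]

\begin{assumption}\label{as:cycle}
For a given $q\in[1,\infty)$ and some minorization \eqref{eq:minor}, $\E_\nu[S^q]<\infty$.
\end{assumption}

We fix such a minorization and write $\X_q=\{x:\E_x[S^q]<\infty\}$.

\subsection{Unbiased approximation of fishy functions}

Following \citet{djlv}, but with $Q$ in place of $\bar P$, we start a pair from $(x,y)$ and set
\begin{equation}\label{eq:G}
G_y(x)=\sum_{t=0}^{\tau-1}\{h(X_t)-h(Y_t)\}.
\end{equation}
The next result is proved in Appendix~\ref{app:meeting}.

\begin{thm}\label{thm:fishy}
Under Assumptions~\ref{as:basic} and~\ref{as:cycle}, $\pi(\X_q)=1$, and for all $x,y\in\X_q$,
\[
\E_{x,y}\Big[\Big(\sum_{t=0}^{\tau-1}\{f(X_t)+f(Y_t)\}\Big)^q\Big]<\infty.
\]
In particular $\tau$ and $G_y(x)$ have $q$ finite moments. Furthermore $\E[G_y(x)]=g_y(x)$ and $g_y(x)-Pg_y(x)=h_0(x)$.
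\end{thm}

It is classical that the coupling time of two independent renewal processes inherits the moments of their increments \citep{pitman,lindvall}. \citet{gr} use this for unbiased estimation, with bounded $h$, by simulating regenerations from an explicit minorization. Theorem~\ref{thm:fishy} obtains the same moments from a coupling that uses no knowledge of \eqref{eq:minor}.

\subsection{Interpretation and verification of Assumption~\ref{as:cycle}}

For $\kappa>0$ and $1\leq m\leq\infty$, define
\[
q(\kappa,m)=\frac{\kappa+1}{1+\kappa/m}\geq1.
\]
We say that $P$ has a \emph{spectral gap} if $\|P^n-\Pi\|\to0$ in the operator norm of $L^2(\pi)$, where $\Pi\varphi=\pi(\varphi)$. Reversible geometrically ergodic chains have this property \citep{rr}.

\begin{prop}\label{prop:verify}
Let Assumption~\ref{as:basic} hold and let $h\in L^m(\pi)$ with $1\leq m\leq\infty$. Then Assumption~\ref{as:cycle} holds
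\begin{enumerate}
\item with $q=1$, without further conditions;
\item with $q=q(\kappa,m)$, if $\sum_{n\geq1}n^{\kappa-1}\beta_n<\infty$ for some $\kappa>0$;
\item with $q=m$, if $m<\infty$ and $P$ has a spectral gap.
\end{enumerate}
\end{prop}

The link between mixing rates and cycle moments in the second part goes back to \citet{bolthausen}. Appendix~\ref{app:regen} gives a direct proof for every $r$.

The coupling inequality gives $\beta_n\leq\bar\PP_{\pi\otimes\pi}(\tau>n)$. Hence \eqref{eq:djlv} implies both Assumption~\ref{as:basic} and the condition in the second part. In that case $G_y(x)$ has $q(\kappa,m)$ moments, whereas \citet[Theorem~6]{djlv} obtain the moments of order less than $\kappa/(1+\kappa/m)$. The gain comes from length bias: a stationary chain begins inside a length-biased cycle, which has one moment fewer than an ordinary cycle.

\section{Glynn--Rhee estimators}\label{sec:gr}

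We use the estimator of \citet{gr} with the time averaging of \citet{joa} and the lag of \citet{vd}. Both chains start at $y$.

\begin{defn}\label{def:pihat}
Fix integers $0\leq k\leq\ell$ and $L\geq1$. Set $X_0=Y_0=y$, draw $X_1,\ldots,X_L$ using $P$, and let $(X_{t+L},Y_t)_{t\geq0}$ evolve according to $Q$. With $\tau=\inf\{t\geq0:X_{t+L}=Y_t\}$, define
\begin{equation}\label{eq:pihat}
\hat\pi=\frac{1}{\ell-k+1}\sum_{i=k}^{\ell}\Big[\delta_{X_i}+\sum_{j\geq0}\ind(i+jL<\tau)\big\{\delta_{X_{i+(j+1)L}}-\delta_{Y_{i+jL}}\big\}\Big].
\end{equation}
\end{defn}

List as $Z_1,\ldots,Z_N$ the variables $X_t$ and $Y_t$ that occur in \eqref{eq:pihat}, so that $\hat\pi=\sum_{n=1}^N\omega_n\delta_{Z_n}$. Each variable occurs at most once in each bracket, so $|\omega_n|\leq1$. We measure cost by the number of simulated transitions. The following is proved in Appendix~\ref{app:mean}.

\begin{thm}\label{thm:mean}
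Under Assumptions~\ref{as:basic} and~\ref{as:cycle}, let $y\in\X_q$. Then $\E[\hat\pi(h)]=\pi(h)$, and both $\hat\pi(h)$ and its cost have $q$ finite moments.
\end{thm}

Thus $\hat\pi(h)$ is unbiased with finite expected cost for every $h\in L^1(\pi)$ and $\pi$-almost all $y$, with no rate of convergence assumed. Under \eqref{eq:djlv} and $h\in L^m(\pi)$, it has $p$ moments when $p/m+(p-1)/\kappa\leq1$. The corresponding condition is $p/m+p/\kappa<1$ in \citet[Theorem~17]{djlv} and \citet[Theorem~2.1]{aj}; see \citet{middleton} for $p=2$.

For $p=2$, our exponent has precedents away from the boundary when more structure is available. \citet[Theorem~3]{gr} obtain a finite variance for bounded $h$ when $\E_\nu[\rho^a]<\infty$ for some $a>2$ and regenerations can be simulated. \citet{kahale} gives a multilevel estimator based on common random numbers. If that coupling has tails of order $t^{-\kappa}$ uniformly in the lag, and the $m$th moments of $h(X_t)$ are bounded, his condition holds for $2/m+1/\kappa<1$. Quantitative efficiency bounds under contractivity are given by \citet{pp}.

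\section{Asymptotic variance estimation}\label{sec:avar}

\subsection{Existing methods and motivation}

Averages of independent unbiased estimators with finite variance and finite expected cost converge at the Monte Carlo rate \citep{gw}. Batch means and spectral variance estimators are biased, and their known rates are slower \citep{fj}. The recursive estimator of \citet{apm} attains the Monte Carlo rate but is not designed to be unbiased. Regenerative estimators need an explicit minorization \citep{mykland}. A construction close to UPAVE is used by \citet{wr} for derivatives of stationary means, under geometric drift.

Besides UPAVE, \citet[Theorem~22]{djlv} study a biased estimator computed from one long run. It is consistent when $2/m+1/\kappa<1$ and asymptotically normal when $4/m+3/\kappa<1$. These conditions are weaker than \eqref{eq:old} with $p=1$ and $p=2$, which could suggest that removing the bias requires extra moments. We show that it does not.

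\subsection{Unbiased Poisson asymptotic variance estimator}

\begin{defn}\label{def:vhat}
Fix $y\in\X$ and an integer $R\geq1$.
\begin{enumerate}
\item Generate two independent measures $\hat\pi^{(j)}=\sum_n\omega^{(j)}_n\delta_{Z^{(j)}_n}$, $j\in\{1,2\}$, as in Definition~\ref{def:pihat}, and set $\xi^{(j)}_n=f(Z^{(j)}_n)/\sum_{n'}f(Z^{(j)}_{n'})$.
\item For each $j\in\{1,2\}$ and $i\in\{1,\ldots,R\}$, draw an index $I$ with probabilities $\xi^{(j)}$. Generate $G_y(Z^{(j)}_I)$ as in \eqref{eq:G} with fresh randomness, and set
\[
\Xi_{j,i}=\frac{\omega^{(j)}_I}{\xi^{(j)}_I}\big\{h(Z^{(j)}_I)-\hat\pi^{(3-j)}(h)\big\}\,G_y(Z^{(j)}_I).
\]
\item Return
\begin{equation}\label{eq:vhat}
\hat v=\hat\pi^{(1)}(h)\,\hat\pi^{(2)}(h)-\frac{\hat\pi^{(1)}(h^2)+\hat\pi^{(2)}(h^2)}{2}+\frac1R\sum_{j=1}^2\sum_{i=1}^R\Xi_{j,i}.
\end{equation}
\end{enumerate}
\end{defn}

Formula \eqref{eq:vhat} is that of \citet{djlv}. Our main result is proved in Appendix~\ref{app:avar}. It holds for every choice of $\lambda$, $k$, $\ell$, $L$ and $R$.

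\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:basic} and~\ref{as:cycle} with $q\geq2$, the series \eqref{eq:avar} converges. For every $y\in\X_q$, and hence for $\pi$-almost all $y$, \eqref{eq:avar-poisson} holds, $\hat v$ has finite expected cost, and
\[
\E[\hat v]=v(P,h),\qquad\E\big[|\hat v|^{q/2}\big]<\infty.
\]
\end{thm}

Condition \eqref{eq:new} is equivalent to $2p\leq q(\kappa,m)$. Proposition~\ref{prop:verify} therefore gives the following.

\begin{cor}\label{cor:main}
Let $p\geq1$ and $h\in L^m(\pi)$. For $\pi$-almost all $y$, the estimator $\hat v$ is unbiased, has finite expected cost and satisfies $\E[|\hat v|^p]<\infty$ in each of these cases:
\begin{enumerate}
\item \eqref{eq:djlv} and \eqref{eq:new} hold;
\item more generally, Assumption~\ref{as:basic} and \eqref{eq:new} hold, and $\sum_nn^{\kappa-1}\beta_n<\infty$;
\item Assumption~\ref{as:basic} holds, $P$ has a spectral gap, and $m\geq2p$.
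\end{enumerate}
\end{cor}

Table~\ref{tab} compares the conditions for $p\in\{1,2\}$. The third case gives a finite variance for every $h\in L^4(\pi)$, while \eqref{eq:old} needs $m>4$ however large $\kappa$ is.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
\hline
target & property & \citet{djlv} & this article\\
\hline
$\pi(h)$ & unbiased & $1/m+1/\kappa<1$ & $m\geq1$\\
$\pi(h)$ & unbiased, finite variance & $2/m+2/\kappa<1$ & $2/m+1/\kappa\leq1$\\
$v(P,h)$ & unbiased & $2/m+2/\kappa<1$ & $2/m+1/\kappa\leq1$\\
$v(P,h)$ & unbiased, finite variance & $4/m+4/\kappa<1$ & $4/m+3/\kappa\leq1$\\
\hline
\end{tabular}
\caption{Sufficient conditions under \eqref{eq:djlv} and $h\in L^m(\pi)$.}\label{tab}
\end{table}

Some change to the estimator is necessary. Under the hypotheses of \citet[Theorem~23]{djlv}, the original UPAVE can have an infinite $p$th moment when $2p/m+2p/\kappa>1$; see Remark~\ref{rem:original}.

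\subsection{Optimality}

A \emph{simulation-based estimator} is a randomized procedure that makes a sequence of calls. At each call it names a state $x$ or a pair $(x,x')$, chosen in the light of earlier answers, and receives a fresh draw from $P(x,\cdot)$ or $\bar P(x,x';\cdot)$. After a random number $\mathcal{N}$ of calls it stops and returns a number $V$. The procedure may be tailored to $h$ and to a family known to contain $(P,\bar P)$, but it has no other information about which member it faces.

\begin{thm}\label{thm:lower}
Consider either
\[
\text{(a)}\ \ \kappa>0,\ 1\leq m\leq\infty,\ q=q(\kappa,m),\qquad\text{or}\qquad\text{(b)}\ \ 1\leq m<\infty,\ q=m.
\]
There are a function $h$ on $\X=\{1,2,\ldots\}$ and a family of pairs $(P,\bar P)$ with the following properties.
\begin{enumerate}
\item Each $P$ is reversible and irreducible with respect to its invariant law $\pi$, with $\pi(\{1\})\geq1/2$ and $h\in L^m(\pi)$. In case (a), \eqref{eq:djlv} holds. In case (b), $P=\Pi$ and $\bar P$ meets in one step.
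\item Write $\psi_1=\pi(h)$ and $\psi_2=v(P,h)$, and let $j\in\{1,2\}$ with $j\leq q$. Suppose that a simulation-based estimator satisfies $\E[\mathcal{N}]<\infty$ and $\E[V]=\psi_j$ for every member of the family. Then there is a member for which $\E[|V|^p]=\infty$ for all $p>q/j$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. With $y=1$, the estimators $\hat\pi(h)$ and $\hat v$ are simulation-based, and they have $q$ and $q/2$ moments respectively for every member of the family. So the exponents in Corollary~\ref{cor:main}, and their counterparts for $\pi(h)$, are exact.

\section{Discussion}\label{sec:discussion}

The moments of the proposed estimators are governed by the chain and the test function. The coupling affects only the constants. This is useful when the convergence of a sampler is understood but the tails of its meeting times are not.

Three limitations should be noted. First, the results concern finiteness of moments, and the constants are not explicit. Independent moves can undo the contraction achieved by a good coupling, so we do not claim a gain in efficiency on problems where UPAVE already works well. A value of $\lambda$ near one limits this effect, since $n$ consecutive steps all use $\bar P$ with probability at least $\lambda^n$. Second, the guarantees are conditional on $y$. It may be drawn from any distribution that is absolutely continuous with respect to $\pi$, but it must then stay fixed across replicates. Third, the lower bound does not cover procedures that use analytic information about the target, such as its density.

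Appendix~\ref{app:theory} proves the positive results, and Appendix~\ref{app:lower} proves the lower bounds.

\appendix

\section{Theoretical results}\label{app:theory}
\setcounter{thm}{0}
\renewcommand{\thethm}{\Alph{section}.\arabic{thm}}

Assumption~\ref{as:basic} is in force throughout this appendix, and Assumption~\ref{as:cycle} from Section~\ref{app:excursions} onwards. We write $\|\cdot\|_a$ for the $L^a$ norm of a random variable, and $\|\cdot\|_{a,x}$ when the chain starts at $x$. The time shift is $\theta_t$; at multiples of $r$ it also shifts the variables $U_j$. The letter $c$ denotes finite positive constants whose value may change.

\subsection{Regeneration and proof of Proposition~\ref{prop:verify}}\label{app:regen}

Let $T(x,\cdot)=P^r(x,\cdot)-s(x)\nu(\cdot)$, so that $0\leq T\leq P^r$. By the construction of $\rho$, for $\varphi\geq0$ and $j\geq0$,
\[
\E_x[\varphi(X_{jr})\ind(\rho>jr)]=T^j\varphi(x),\qquad\PP_x(\rho=(j+1)r,\ X_\rho\in\cdot)=T^js(x)\,\nu(\cdot).
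\]
In particular $X_\rho\sim\nu$ whenever $\rho$ is almost surely finite.

Put $u_n=\PP_\pi(\rho>nr)=\pi T^n1$. The function $\varphi=T^n1$ takes values in $[0,1]$, so $T^n\varphi\leq P^{nr}\varphi\leq u_n+d_n$. Integrating against $\pi T^n\leq\pi$ gives
\begin{equation}\label{eq:recursion}
u_{3n}\leq u_n^2+\beta_n.
\end{equation}
The limit $u$ of $(u_n)$ thus satisfies $u\leq u^2$ and $u\leq1-\pi(s)<1$, so $u=0$. Iterating $\pi=\pi T+\pi(s)\nu$ now yields
\begin{equation}\label{eq:kac}
\pi=\pi(s)\sum_{j\geq0}\nu T^j.
\end{equation}
Hence $\nu\ll\pi$, and $\rho$ is almost surely finite under $\PP_\pi$ and $\PP_\nu$. Applying \eqref{eq:kac} to $\sum_{i<r}P^i\varphi$ and to $T^n1$, we get
\begin{equation}\label{eq:occupation}
\E_\nu\Big[\sum_{t<\rho}\varphi(X_t)\Big]=\frac{r\,\pi(\varphi)}{\pi(s)}\quad(\varphi\geq0),\qquad u_n=\pi(s)\sum_{j\geq n}\PP_\nu(\rho>jr).
\end{equation}
Below we write $w_a(x)=\E_x[S^a]$ and $S_j=\sum_{jr\leq t<\rho}f(X_t)$.

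\begin{proof}[Proof of Proposition~\ref{prop:verify}]
Part 1 is \eqref{eq:occupation} with $\varphi=f$. It covers the case $m=1$ of the other parts, so let $m>1$.

\emph{Part 2.} Set $b_j=3^{j\kappa}u_{3^j}$. For large $j$ we have $3^\kappa u_{3^j}\leq1/2$, and then \eqref{eq:recursion} gives
\[
b_{j+1}\leq b_j/2+3^{(j+1)\kappa}\beta_{3^j}.
\]
The last term is summable by Cauchy condensation. Thus $\sum_jb_j<\infty$, that is, $\sum_nn^{\kappa-1}u_n<\infty$. By \eqref{eq:occupation}, $\sum_jj^\kappa\PP_\nu(\rho>jr)<\infty$, so $\E_\nu[\rho^{\kappa+1}]<\infty$.

If $m=\infty$, then $S\leq c\rho$ almost surely under $\PP_\nu$, and we are done. Otherwise
\[
S\leq\rho^{1-1/m}\Big(\sum_{t<\rho}f(X_t)^m\Big)^{1/m},\qquad\frac{1}{q(\kappa,m)}=\frac{1-1/m}{\kappa+1}+\frac1m.
\]
The sum in parentheses is $\PP_\nu$-integrable by \eqref{eq:occupation}, and H\"older's inequality concludes.

\emph{Part 3.} Since $0\leq T^{n+1}\leq TP^{nr}$ and $T\Pi\varphi=(1-s)\pi(\varphi)$, the norm of $T^{n+1}$ on $L^2(\pi)$ is at most $\|1-s\|_{L^2(\pi)}+\|P^{nr}-\Pi\|$. This is less than one for large $n$. Also $T$ is a contraction on $L^1(\pi)$ and $L^\infty(\pi)$. By Riesz--Thorin interpolation, $\sum_jT^j$ is bounded on $L^b(\pi)$ for every $1<b<\infty$.

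We show by induction on $\lceil a\rceil$ that $w_a\in L^{m/a}(\pi)$ for $0<a<m$. Let $F=\sum_{i<r}f(X_i)$, which has $m$ moments under $\PP_\pi$. The function $w_1$ is the image of $x\mapsto\E_x[F]$ under $\sum_jT^j$, so $w_1\in L^m(\pi)$. For $a\leq1$ the claim follows from $w_a\leq w_1^a$.

Now let $1<a\leq m$, and suppose that $w_{a-1}\in L^{m/(a-1)}(\pi)$. Summing the inequalities $S_j^a-S_{j+1}^a\leq a(S_j-S_{j+1})S_j^{a-1}$ and using the Markov property gives, $\pi$-almost everywhere,
\[
w_a\leq a\sum_{j\geq0}T^j\chi_a,\qquad\chi_a(x):=\E_x[FS^{a-1}]\leq2^{a-1}\E_x\big[F^a+F\,w_{a-1}(X_r)\big].
\]
By the inequalities of H\"older and Jensen, $\chi_a\in L^{m/a}(\pi)$. For $a<m$ this completes the induction. For $a=m$, \eqref{eq:kac} gives $\nu(w_m)\leq m\,\pi(\chi_m)/\pi(s)<\infty$.
\end{proof}

\subsection{Excursions and stopped sums}\label{app:excursions}

Regeneration times depend on auxiliary variables. We first replace them by return times to a set, which are stopping times for a coupled pair. For a set $C$, write
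\[
\sigma=\inf\{t\geq1:X_t\in C\},\qquad S_C=\sum_{t<\sigma}f(X_t),\qquad W_a(x)=\E_x[S_C^a].
\]
Note that $S_C\geq\sigma\geq1$, so $W_a\geq1$ and $W_a$ is non-decreasing in $a$.

\begin{lem}\label{lem:C}
We have $\pi(\X_q)=1$, and there is a measurable set $C$ such that
\begin{enumerate}
\item $W_q$ is finite on $\X_q$ and bounded on $C$;
\item $\sup_{x\in C}\|(\sigma-K)^+\|_{q,x}\to0$ as $K\to\infty$;
\item $\sup_{x\in C}d_n(x)\to0$ as $n\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
For each $j$, $\nu T^j(w_q)=\E_\nu[S_j^q]<\infty$. So $w_q$ is finite $\pi$-almost everywhere by \eqref{eq:kac}.

On $\X_q$, $\|(\rho-K)^+\|_{q,x}\to0$ by dominated convergence. Also $d_n\to0$ $\pi$-almost everywhere, since $d_n$ is monotone and $\beta_n\to0$. As $\nu\ll\pi$, Egorov's theorem provides $C$ with $\nu(C)\geq1/2$ on which both convergences are uniform and $w_q$ is bounded. This gives part 3.

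Let $\sigma'=\inf\{t\geq0:X_t\in C\}$ and $S'=\sum_{t<\sigma'}f(X_t)$. Let $\rho_0=0$ and $\rho_{j+1}=\rho_j+\rho\circ\theta_{\rho_j}$. Under $\PP_\nu$ the states $X_{\rho_j}$ are independent with law $\nu$, and
\[
S'\leq\sum_{j\geq0}\ind(X_{\rho_i}\notin C\text{ for all }i<j)\;S\circ\theta_{\rho_j}.
\]
The $q$th moment of the $j$th term is $(1-\nu(C))^j\nu(w_q)$. Hence $\E_\nu[(S')^q]<\infty$ by Minkowski's inequality.

Starting from $x\in\X_q$, we have $X_\rho\sim\nu$ and
\begin{equation}\label{eq:SC}
S_C\leq S+S'\circ\theta_\rho,\qquad(\sigma-2K)^+\leq(\rho-K)^++(\sigma'-K)^+\circ\theta_\rho.
\end{equation}
The laws of the shifted terms do not depend on $x$, and $\sigma'\leq S'$. Parts 1 and 2 follow.
\end{proof}

Fix this set $C$. We call an adapted process $X$ a $P$-chain for a filtration $(\mathcal{F}_t)$ if $X_{t+1}$ has conditional law $P(X_t,\cdot)$ given $\mathcal{F}_t$. Each coordinate of a pair driven by $Q$ is a $P$-chain for the filtration of the pair. Let $t_1<t_2<\cdots$ be the times $t\geq1$ at which $X_t\in C$.

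The next lemma is a form of the usual moment bound for stopped sums \citep{burkholder,gut}. We include a proof because we need the bound to be linear in $b$.

\begin{lem}\label{lem:stopped}
Let $1\leq a\leq q$. Let $X$ be a $P$-chain for $(\mathcal{F}_t)$ with $X_0=x$ and $W_a(x)<\infty$, and let $\eta$ be a stopping time with $\|\eta\|_a<\infty$. If $\Phi\geq0$ is a function of $(X_0,\ldots,X_\sigma)$ with $\sup_{z\in C}\|\Phi\|_{a,z}\leq b<\infty$, then
\[
\Big\|\sum_{i\geq1}\ind(t_i<\eta)\,\Phi\circ\theta_{t_i}\Big\|_a\leq a2^a\,b\,\|\eta\|_a.
\]
\end{lem}

\begin{proof}
All the $t_i$ are almost surely finite. Let $\zeta_i$ be the $i$th summand, $V_n=\sum_{i\leq n}\zeta_i$ and $D=b\|\eta\|_a$. The variable $V_{i-1}$ is $\mathcal{F}_{t_i}$-measurable, and by the strong Markov property
\[
\E[\zeta_i\mid\mathcal{F}_{t_i}]\leq b\,\ind(t_i<\eta),\qquad\E[\zeta_i^a]\leq b^a\,\PP(t_i<\eta).
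\]
In particular $\|V_n\|_a<\infty$. Next,
\[
V_n^a\leq a\sum_{i\leq n}\zeta_iV_i^{a-1}\leq a2^{a-1}\sum_{i\leq n}\big(\zeta_i^a+\zeta_iV_{i-1}^{a-1}\big).
\]
Since $\sum_i\ind(t_i<\eta)\leq\eta\leq\eta^a$, taking expectations and using H\"older's inequality gives
\[
\|V_n\|_a^a\leq a2^{a-1}\big(D^a+D\,\|V_n\|_a^{a-1}\big).
\]
If $\|V_n\|_a>D$, the right side is at most $a2^aD\|V_n\|_a^{a-1}$. So $\|V_n\|_a\leq a2^aD$ in every case, and we let $n\to\infty$.
\end{proof}

In the setting of the lemma, let
\[
\Sigma_\eta=S_C+\sum_{i\geq1}\ind(t_i<\eta)\,S_C\circ\theta_{t_i}.
\]
This is the sum of $f$ up to time $\eta$, continued to the end of the excursion in progress. Lemma~\ref{lem:stopped} with $\Phi=S_C$ gives
\begin{equation}\label{eq:Sigma}
\|\Sigma_\eta\|_a\leq W_a(x)^{1/a}+c\,\|\eta\|_a,
\end{equation}
with $c$ independent of $x$ and $\eta$. By construction,
\begin{equation}\label{eq:dominate}
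\sum_{t<\eta}f(X_t)\leq\Sigma_\eta,\qquad S_C\circ\theta_t\leq\Sigma_\eta\quad\text{on }\{t<\eta\}.
\end{equation}
Taking $\eta=t+1$ shows that
\begin{equation}\label{eq:fixedtime}
W_a(x)<\infty\quad\Longrightarrow\quad P^tf(x)\leq P^tW_a(x)<\infty\ \text{ for all }t\geq0.
\end{equation}

\subsection{The meeting time and proof of Theorem~\ref{thm:fishy}}\label{app:meeting}

The idea is to find a set $B$ such that the pair can meet from $B\times B$, and each chain spends at most about a third of its time outside $B$. The chains must then often be in $B$ together, whatever their dependence. We use the following inequality of \citet{bdg}, which is the dual of Doob's maximal inequality. For $a\geq1$ and non-negative variables $\zeta_t$, not necessarily adapted,
\begin{equation}\label{eq:dualdoob}
\Big\|\sum_t\E[\zeta_t\mid\mathcal{F}_t]\Big\|_a\leq a\,\Big\|\sum_t\zeta_t\Big\|_a.
\end{equation}

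\begin{prop}\label{prop:meeting}
For each $1\leq a\leq q$ there is $c<\infty$ such that, for all $x,x'\in\X$,
\[
\Gamma_a(x,x'):=\E_{x,x'}\Big[\Big(\sum_{t<\tau}\{f(X_t)+f(Y_t)\}\Big)^a\Big]\leq c\,\{W_a(x)+W_a(x')\}.
\]
\end{prop}

\begin{proof}
Assume that the right side is finite. By Lemma~\ref{lem:C}, we can choose an integer $K$ such that $b=\sup_{z\in C}\|(\sigma-K)^+\|_{a,z}$ satisfies $2a\cdot a2^ab\leq1/3$. Define
\[
B=\{z:\PP_z(\sigma\leq K)\geq1/2\}.
\]

\emph{Step 1: time spent in $B\times B$.} By Assumption~\ref{as:basic}, $\gamma=(\pi\otimes\pi)\bar P^{n_1}(\mathcal{D})>0$ for some $n_1$. Choose $n_2>K$ with $\sup_Cd_{n_2-K}\leq\gamma/4$, and let $n_0=n_1+n_2$.

For $z\in B$, let $\mu_z$ be the law of $X_{n_2}$ under $\PP_z$ given $\sigma\leq K$. Then $P^{n_2}(z,\cdot)\geq\mu_z/2$, and $\|\mu_z-\pi\|_{\TV}\leq\gamma/4$ by the strong Markov property.

The law of $\tau$ is unchanged if the mixture in Definition~\ref{def:Q} is also used on $\mathcal{D}$. Consider $n_2$ independent moves followed by $n_1$ moves from $\bar P$. For $z,z'\in B$ this gives
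\[
\PP_{z,z'}(\tau\leq n_0)\geq(1-\lambda)^{n_2}\lambda^{n_1}\,\tfrac14(\mu_z\otimes\mu_{z'})\bar P^{n_1}(\mathcal{D})\geq(1-\lambda)^{n_2}\lambda^{n_1}\gamma/8=:\gamma'>0.
\]
Let $J$ be the number of times $t<\tau$ with $(X_t,Y_t)\in B\times B$. The strong Markov property at the $(jn_0+1)$th such time gives $\PP(J>(j+1)n_0)\leq(1-\gamma')\PP(J>jn_0)$. Hence $\|J\|_a\leq c$, uniformly in $(x,x')$.

\emph{Step 2: time spent outside $B$.} Let $(\mathcal{F}_t)$ be the filtration of the pair and let $\eta=\tau\wedge n$. For the chain $X$, put $\zeta_t=\ind(t<\eta,\ \sigma\circ\theta_t>K)$. By the definition of $B$,
\[
\ind(t<\eta,\ X_t\notin B)\leq2\,\E[\zeta_t\mid\mathcal{F}_t].
\]
Exactly $(t_{i+1}-t_i-K)^+$ of the times $t\in[t_i,t_{i+1})$ satisfy $\sigma\circ\theta_t>K$. Therefore
\[
\sum_t\zeta_t\leq\sigma+\sum_{i\geq1}\ind(t_i<\eta)\,(\sigma-K)^+\circ\theta_{t_i}.
\]
By \eqref{eq:dualdoob}, Lemma~\ref{lem:stopped} and the choice of $K$,
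\[
\Big\|\sum_{t<\eta}\ind(X_t\notin B)\Big\|_a\leq2a\,W_a(x)^{1/a}+\tfrac13\|\eta\|_a.
\]
The same bound holds for $Y$, with $x'$ in place of $x$.

\emph{Step 3.} At every time $t<\eta$, either both chains are in $B$ or at least one is outside. So
\[
\|\eta\|_a\leq c+2a\{W_a(x)^{1/a}+W_a(x')^{1/a}\}+\tfrac23\|\eta\|_a.
\]
Since $\eta$ is bounded, the last term can be subtracted. Letting $n\to\infty$ and using $W_a\geq1$, we obtain $\|\tau\|_a\leq c\{W_a(x)^{1/a}+W_a(x')^{1/a}\}$. It remains to apply \eqref{eq:Sigma} and \eqref{eq:dominate} to each chain with the stopping time $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fishy}]
The first two claims follow from Lemma~\ref{lem:C} and Proposition~\ref{prop:meeting}.

Fix $y\in\X_q$, and let $x$ be any point with $W_1(x)<\infty$. By \eqref{eq:fixedtime}, the partial sums of \eqref{eq:gy} are well defined, and they equal
\[
g^{(n)}(x):=\sum_{t<n}\{P^th(x)-P^th(y)\}=\E_{x,y}\Big[\sum_{t<\tau\wedge n}\{h(X_t)-h(Y_t)\}\Big].
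\]
Dominated convergence gives
\begin{equation}\label{eq:gn}
g^{(n)}(x)\to\E[G_y(x)]=g_y(x),\qquad|g^{(n)}(x)|\leq\Gamma_1(x,y)\leq c\,W_1(x),
\end{equation}
where $c$ may depend on $y$ but not on $x$ or $n$.

Now let $x\in\X_q$. We have $g^{(n)}(x)-Pg^{(n)}(x)=h(x)-P^nh(x)$. By \eqref{eq:fixedtime} and \eqref{eq:gn}, the left side tends to $g_y(x)-Pg_y(x)$. It remains to check that $P^nh(x)\to\pi(h)$. Since the series converge, $P^nh(x)-P^nh(x')\to0$ for every $x'\in\X_q$. Also $P^nh\to\pi(h)$ in $L^1(\pi)$: this follows from $\beta_n\to0$ for bounded functions, and by density for $h$, which is integrable by \eqref{eq:occupation}. Drawing $x'$ from $\pi$, the deterministic sequence $P^nh(x)-\pi(h)$ is a sum of two terms that tend to zero in probability.
\end{proof}

\subsection{Unbiased approximation of \texorpdfstring{$\pi(h)$}{pi(h)}}\label{app:mean}

\begin{lem}\label{lem:atoms}
Let $y\in\X_q$, and let $\hat\pi=\sum_{n=1}^N\omega_n\delta_{Z_n}$ be as in Definition~\ref{def:pihat}.
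\begin{enumerate}
\item The cost of $\hat\pi$ and the variable $\Lambda=\sum_nf(Z_n)$ have $q$ finite moments.
\item If $q\geq2$, then $M=\max_nW_{q/2}(Z_n)$ has a finite second moment.
\item If $\varphi:\X\to[-\infty,\infty]$ is measurable and $\E[\sum_n|\varphi(Z_n)|]<\infty$, then $\varphi\in L^1(\pi)$ and $\E[\hat\pi(\varphi)]=\pi(\varphi)$.
\end{enumerate}
\end{lem}

\begin{proof}
Conditioning on $X_L$, Proposition~\ref{prop:meeting} and \eqref{eq:fixedtime} give
\[
\E[\tau^q]\leq c\{P^LW_q(y)+W_q(y)\}<\infty.
\]
Let $\mathcal{F}_t$ be generated by $(X_i)_{i\leq t}$ and $(Y_i)_{i\leq t-L}$. Then $X$ is a $P$-chain for $(\mathcal{F}_t)$, for which $\eta=\max(\ell+1,\tau+L)$ is a stopping time. Likewise $Y$ is a $P$-chain for $(\mathcal{F}_{t+L})$, for which $\tau$ is a stopping time. The atoms are among $(X_t)_{t<\eta}$ and $(Y_t)_{t<\tau}$, and the cost is at most $\eta+\tau$. Part 1 follows from \eqref{eq:Sigma} and \eqref{eq:dominate}.

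For part 2, note that $\{t<\eta\}\in\mathcal{F}_t$. The Markov property and \eqref{eq:dominate} give
\[
\ind(t<\eta)\,W_{q/2}(X_t)=\E\big[\ind(t<\eta)(S_C\circ\theta_t)^{q/2}\mid\mathcal{F}_t\big]\leq\E\big[\Sigma_\eta^{q/2}\mid\mathcal{F}_t\big].
\]
By Doob's inequality in $L^2$,
\[
\E\Big[\max_{t<\eta}W_{q/2}(X_t)^2\Big]\leq4\,\E[\Sigma_\eta^q]<\infty.
\]
The same argument applies to $Y$.

For part 3, first let $\varphi$ be bounded. Apply the $i$th bracket of \eqref{eq:pihat} to $\varphi$, keeping only the terms with $j<n$. The indicators can be dropped, because the differences vanish after the meeting. The expectation then telescopes to $P^{i+nL}\varphi(y)$. This tends to $\pi(\varphi)$ by Lemma~\ref{lem:C}, since the chain reaches $C$ almost surely from $y$. The truncated brackets are bounded by $(1+2\tau)\sup|\varphi|$, so $\E[\hat\pi(\varphi)]=\pi(\varphi)$.

For $\varphi\geq0$, apply this to $\varphi\wedge K$ and let $K\to\infty$. We use monotone convergence under $\pi$, and the bound $|\hat\pi(\varphi\wedge K)|\leq\sum_n\varphi(Z_n)$. The general case follows by taking positive and negative parts.
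\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
We have $|\hat\pi(h)|\leq\sum_n|h(Z_n)|\leq\Lambda$, so parts 1 and 3 of Lemma~\ref{lem:atoms} apply.
\end{proof}

\subsection{Unbiased Poisson asymptotic variance estimator}\label{app:avar}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $y\in\X_q$ and let $p=q/2\geq1$. Constants may depend on $y$.

\emph{The asymptotic variance.} With the notation of Lemma~\ref{lem:atoms},
\[
\sum_nf(Z_n)^2\leq\Lambda^2,\qquad\sum_nf(Z_n)W_1(Z_n)\leq\Lambda M,
\]
and both right sides are integrable. By part 3 of that lemma, $f^2$ and $fW_1$ belong to $L^1(\pi)$. Since $|g_y|\leq cW_1$ by \eqref{eq:gn}, the same part shows that $\hat\pi$ is unbiased for each of $h$, $h^2$, $g_y$ and $hg_y$. Dominated convergence and \eqref{eq:gn} give
\[
\sum_{t<n}{\rm cov}_\pi(h(X_0),h(X_t))=\pi(h_0\cdot g^{(n)})\longrightarrow\pi(h_0\cdot g_y).
\]
So the series \eqref{eq:avar} converges and \eqref{eq:avar-poisson} holds.

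\emph{Moments.} Consider one term $\Xi=\Xi_{j,i}$ and drop the superscript $(j)$. Put $H=\hat\pi^{(3-j)}(h)$, which is independent of $(\Lambda,M)$. We have $|\omega_I|\leq1$, $\xi_I=f(Z_I)/\Lambda$ and $|h-H|\leq(1+|H|)f$. Hence
\[
|\Xi|\leq(1+|H|)\,\Lambda\,|G_y(Z_I)|.
\]
Condition on the runs that produced the two measures, and on $I$. By Proposition~\ref{prop:meeting}, the conditional $p$th moment of $G_y(Z_I)$ is at most $\Gamma_p(Z_I,y)\leq cM$. Independence and the Cauchy--Schwarz inequality give
\[
\E[|\Xi|^p]\leq c\,\E[(1+|H|)^p]\;\E[\Lambda^{q}]^{1/2}\,\E[M^2]^{1/2}<\infty.
\]
The other terms of \eqref{eq:vhat} also have $p$ moments, because $|\hat\pi(h)|\leq\Lambda$ and $|\hat\pi(h^2)|\leq\Lambda^2$.

\emph{Expectation.} Integrating out $G_y(Z_I)$ and then $I$, we find
\[
\E[\Xi]=\E\big[\hat\pi(hg_y)-H\,\hat\pi(g_y)\big]=\pi(hg_y)-\pi(h)\pi(g_y)=\pi(h_0\cdot g_y).
\]
The first two terms of \eqref{eq:vhat} have total expectation $-\pi(h_0^2)$. So $\E[\hat v]=v(P,h)$ by \eqref{eq:avar-poisson}.

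\emph{Cost.} The two measures have finite expected cost by Lemma~\ref{lem:atoms}. Each of the $2R$ further runs has conditional expected cost at most $\Gamma_1(Z_I,y)\leq cM$, which is integrable.
\end{proof}

\section{Lower bounds}\label{app:lower}
\setcounter{thm}{0}

We use a discrete version of the chain with state-dependent holding times from \citet{dmr}. A two-point comparison shows that an unbiased estimator with bounded cost and moments forces its target to be H\"older continuous. Baire's theorem then removes the need for bounds that are uniform over the family.

\subsection{The family of chains}

Set $a(1)=1$ and $h(1)=0$. For $n\geq2$, set
\[
a(n)=n,\quad h(n)=n^{\kappa/m}\quad\text{in case (a)},\qquad\qquad a(n)=1,\quad h(n)=n\quad\text{in case (b)}.
\]
Let $z_n=a(n)h(n)$ for $n\geq2$. Then $z_n\to\infty$, and $z_n^q$ equals $n^{\kappa+1}$ in case (a) and $n^m$ in case (b). Let $\Theta$ be the set of probability measures $\mu$ on $\X$ with $\sum_{n\geq2}z_n^q\mu_n\leq1/2$. It is complete for the metric
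\[
{\rm dist}(\mu,\mu')=\sum_{n\geq2}z_n^q\,|\mu_n-\mu'_n|\geq\|\mu-\mu'\|_{\TV}.
\]
For $\mu\in\Theta$, define
\[
P(n,\cdot)=\frac{1}{a(n)}\,\mu+\Big(1-\frac{1}{a(n)}\Big)\delta_n,\qquad\pi(\{n\})=\frac{a(n)\mu_n}{\mu(a)}.
\]
To simulate a step from $n$, draw $\zeta\sim\mu$ and a uniform variable $U$, and move to $\zeta$ if $U\leq1/a(n)$. The coupling $\bar P$ uses the same $(\zeta,U)$ for both chains.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Reversibility and irreducibility are immediate. We have $\mu_1\geq1/2$ and $1\leq\mu(a)\leq\mu_1+1/2\leq3/2$, so $\pi(\{1\})\geq1/2$. If $m<\infty$, then $a(n)h(n)^m=z_n^q$ for $n\geq2$, so $h\in L^m(\pi)$. If $m=\infty$, then $h$ is bounded. The claims for case (b) are clear.

In case (a), let $(\zeta_i,U_i)$ be the variables used at step $i$, and let $B_t=\max(X_0,Y_0,\zeta_1,\ldots,\zeta_t)$. If $U_i\leq1/B_t$ for some $i\leq t$, then both chains move to $\zeta_i$. The $U_i$ are independent of $B_t$, so
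\[
\bar\PP_{\pi\otimes\pi}(\tau>t)\leq\bar\E_{\pi\otimes\pi}\big[e^{-t/B_t}\big]\leq\sum_{n\geq1}(2n+t)\,\mu_n\,e^{-t/n}.
\]
Multiplying by $t^{\kappa-1}$ and summing over $t\geq1$ gives at most $c\sum_nn^{\kappa+1}\mu_n<\infty$. This proves \eqref{eq:djlv}.
\end{proof}

By Proposition~\ref{prop:verify}, Assumptions~\ref{as:basic} and~\ref{as:cycle} hold for every $\mu\in\Theta$. Here the Poisson equation reads $\{g(n)-\mu(g)\}/a(n)=h_0(n)$. So, by Theorem~\ref{thm:fishy}, $g_y$ equals $ah_0$ up to a constant on the support of $\pi$. Using Theorem~\ref{thm:main} for the second formula,
\begin{equation}\label{eq:psi}
\psi_1(\mu)=\frac{\mu(ah)}{\mu(a)},\qquad\psi_2(\mu)=\pi\big((2a-1)h_0^2\big)\quad\text{if }q\geq2.
\end{equation}
Thus $\psi_j$ is a smooth function of finitely many integrals $\mu(\varphi)$ with $\varphi(n)=O(z_n^j)$. It is therefore continuous on $\Theta$ when $j\leq q$.

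\subsection{Proof of the lower bound}

\begin{lem}\label{lem:twopoint}
Let $p>1$. Suppose that a simulation-based estimator satisfies $\E[V]=\psi_j$, $\E[\mathcal{N}]\leq K$ and $\|V\|_p\leq K$ under both $\mu$ and $\mu'$. Then
\begin{equation}\label{eq:holder}
|\psi_j(\mu)-\psi_j(\mu')|\leq2K\big(K\,\|\mu-\mu'\|_{\TV}\big)^{1-1/p}.
\end{equation}
\end{lem}

\begin{proof}
Run the procedure under $\mu$ and under $\mu'$, with the same internal randomness. Answer the $i$th call using $(\zeta_i,U_i)$ and $(\zeta'_i,U_i)$ respectively, where the pairs $(\zeta_i,\zeta'_i)$ are independent maximal couplings of $\mu$ and $\mu'$.

Let $\mathcal{N}$ be the number of calls in the first run, and let $E$ be the event that $\zeta_i\neq\zeta'_i$ for some $i\leq\mathcal{N}$. The event $\{\mathcal{N}\geq i\}$ is independent of $(\zeta_i,\zeta'_i)$, so $\PP(E)\leq K\|\mu-\mu'\|_{\TV}$. Outside $E$ the outputs $V$ and $V'$ agree. Hence $\E|V-V'|\leq2K\,\PP(E)^{1-1/p}$ by H\"older's inequality.
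\end{proof}

\begin{lem}\label{lem:rough}
Let $j\leq q$, $p>q/j$ and $K<\infty$. There is no non-empty open subset of $\Theta$ on which \eqref{eq:holder} holds for all $\mu,\mu'$.
\end{lem}

\begin{proof}
Any non-empty open set contains some $\mu$ with $\sum_{n\geq2}z_n^q\mu_n<1/2$, as one sees by mixing with $\delta_1$. For a small fixed $b>0$ and $n\geq2$, put
\[
\varepsilon_n=b\,z_n^{-q},\qquad\mu^{(n)}=(1-\varepsilon_n)\mu+\varepsilon_n\delta_n.
\]
Then $\mu^{(n)}\in\Theta$ and ${\rm dist}(\mu^{(n)},\mu)\leq2b$, so every $\mu^{(n)}$ lies in the open set. Also $\|\mu^{(n)}-\mu\|_{\TV}\leq\varepsilon_n$.

Let $\pi$ and $h_0$ refer to $\mu$. The invariant law associated with $\mu^{(n)}$ is $(1-\alpha_n)\pi+\alpha_n\delta_n$, where $\alpha_n=\varepsilon_na(n)/\mu^{(n)}(a)$. For large $n$ we have $h(n)/2\leq h_0(n)\leq h(n)$. Indeed, either $h(n)\to\infty$, or $m=\infty$, in which case $h(n)=1$ and $\pi(h)\leq1/2$. Hence, for large $n$,
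\[
\Delta_n:=\psi_1(\mu^{(n)})-\psi_1(\mu)=\alpha_nh_0(n)\in[\varepsilon_nz_n/3,\ \varepsilon_nz_n].
\]
If $q\geq2$, then $\alpha_n\leq\varepsilon_nz_n\to0$, and \eqref{eq:psi} gives
\[
\psi_2(\mu^{(n)})=(1-\alpha_n)\,\pi\big((2a-1)(h_0-\Delta_n)^2\big)+\alpha_n(1-\alpha_n)^2\{2a(n)-1\}h_0(n)^2.
\]
The first term is $\psi_2(\mu)+O(\varepsilon_nz_n)$. The second is at least $c\,\varepsilon_nz_n^2$ for large $n$.

In both cases $\psi_j(\mu^{(n)})-\psi_j(\mu)\geq c\,\varepsilon_nz_n^j$ for large $n$. Then \eqref{eq:holder} would give $z_n^j=O(\varepsilon_n^{-1/p})=O(z_n^{q/p})$, which is false because $j>q/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
For an integer $K$ and a rational $p>q/j$, let $\Theta_{K,p}$ be the set of $\mu$ under which $\E[\mathcal{N}]\leq K$ and $\|V\|_p\leq K$. By Lemma~\ref{lem:twopoint} and the continuity of $\psi_j$, \eqref{eq:holder} holds on the closure of $\Theta_{K,p}$. By Lemma~\ref{lem:rough}, this closure has empty interior. Baire's theorem provides a $\mu\in\Theta$ outside all of these countably many sets. Under this $\mu$ we have $\E[\mathcal{N}]<\infty$, so $\|V\|_p=\infty$ for every rational $p>q/j$, and hence for every real $p>q/j$.
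\end{proof}

\begin{rem}\label{rem:original}
The same chains show that \eqref{eq:old} is sharp for the original UPAVE, apart from its boundary. Take case (a) with $m<\infty$ and $2/m+2/\kappa<1$. Run that estimator with the coupling $\bar P$, with $y=1$, $k=\ell=0$ and $L=1$, and with initial states drawn independently from $\pi$. It is integrable by \citet[Theorem~23]{djlv}.

By \eqref{eq:vhat}, its conditional expectation given the run that produced $\hat\pi^{(1)}$ is a constant plus $\hat\pi^{(1)}(\varphi)$, where
\[
\varphi=h_0\{g_y-\pi(g_y)\}-h_0^2/2.
\]
On the support of $\pi$ we have $\varphi(n)\sim nh(n)^2$. So $\varphi\in L^b(\pi)$ with $1/b=1/\kappa+2/m<1-1/\kappa$, and the unbiasedness results of \citet[Appendix~B.3]{djlv} apply to $\varphi$. The conditional expectation of the estimator given $Y_0^{(1)}=n$ is therefore a constant minus $n\{\varphi(n)-\pi(\varphi)\}$, which is of order $z_n^2$.

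By Jensen's inequality, a finite $p$th moment forces $\sum_nn\mu_nz_n^{2p}<\infty$. If $2p/m+2p/\kappa>1$, then $nz_n^{2p}/z_n^q\to\infty$, and this sum diverges for some $\mu\in\Theta$.
\end{rem}

\end{document}
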